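\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{float,amsmath,amsthm,amssymb,hyperref}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{rem*}{Remark}

\begin{document}

\title{The computational bandwidth limit for cyclic arrival rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arrival times are not subject to aliasing, so $n$ arrivals carry enough information to locate a cycle among exponentially many frequencies. We determine how many can be searched in polynomial time. Let $M$ be the product of bandwidth and observation time, and let the weakest sinusoid in a Poisson arrival rate have relative amplitude $n^{-\alpha}$, above the noise floor. The rate can be recovered in polynomial time when $\log M=O\{\log n\cdot\log(1/\alpha)\}$. When $\log M$ is of larger order, even detecting one cycle in polynomial time would give a subexponential quantum algorithm for worst-case lattice problems. For fixed amplitudes the limit is $M=n^{\Theta(\log\log n)}$ and the reduction is classical.

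For fixed amplitudes our estimator runs in nearly linear time on every polynomially wide band. It attains parametric rates at a frequency gap of $4/T$ with no condition on the dynamic range, which answers a question of Chen, Lee and Negahban.
\end{abstract}

\maketitle

\section{Introduction}

Cycles occur in arrival streams as different as hospital visits and gamma-ray photons, and their frequencies usually have to be found from the data. Let $t_1,\ldots,t_N$ be the arrivals in $[0,T]$ of a nonhomogeneous Poisson process with rate
\begin{equation}\label{eq:rate}
\lambda(t)=\sum_{k=0}^{p}c_ke^{2\pi i\nu_kt},\qquad \nu_0=0,\quad|\nu_k|\le B,
\end{equation}
where $p$, the frequencies and the coefficients are unknown. This is the model of Shao and Lii \cite{shao} and of Chen, Lee and Negahban \cite{cln}. Three scale-free quantities govern the problem. They are the expected number of arrivals $n=\int_0^T\lambda$, the time-bandwidth product $M=BT$, and a lower bound $a=n^{-\alpha}$ on the relative amplitudes $|c_k|/\bar\Lambda$, where $\bar\Lambda=n/T$. By widening the band if necessary, we take $M$ to be an integer no smaller than $n$.

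Point process data have no Nyquist frequency. Statistically, the band may be widened until $\log M$ is of order $na^2$. Scanning the periodogram, however, costs order $M$ operations however few arrivals there are. This is the bottleneck in blind pulsar searches, where hundreds of photons must be tested against $10^{13}$ or more spin models \cite{gazith}. We therefore ask how wide a band can be searched by any efficient method.

Theorem \ref{thm:main} shows that, under standard worst-case assumptions on lattices, the limit of polynomial time recovery is
\begin{equation}\label{eq:limit}
\log M\asymp\log n\cdot\log(1/\alpha).
\end{equation}
Suppose for instance that $\bar\Lambda$ is fixed. A cycle of fixed amplitude can be identified in bands as wide as $B=e^{cT}$, but it can be found in polynomial time only up to $B=T^{O(\log\log T)}$. If its amplitude decays like a power of $T$, then only polynomially wide bands are tractable.

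Algorithm \ref{alg:proc} attains \eqref{eq:limit}. When $p$ and the amplitudes are fixed, it takes time $n^{1+o(1)}$ for all $M\le n^{\log_2\log n}$. It needs only that the frequencies be $4/T$ apart and that the amplitudes exceed a constant multiple of the noise floor. With high probability it then returns the correct number of frequencies. For fixed $p$ and amplitudes, the errors are $O(T^{-3/2})$ in the frequencies and $O(T^{-1/2})$ in the coefficients.

\begin{algorithm}
\caption{Wideband estimation of a cyclic rate\label{alg:proc}}
\begin{description}
\item[1] Round the arrival times to a fine grid. Draw a large sample of sums of $\kappa$ rounded times chosen with replacement.
\item[2] Pair off sample points that agree modulo $K$, and replace each pair by its difference divided by $K$. Do this $J$ times.
\item[3] Find the peaks of the periodogram of the last sample. Trace them back through the earlier samples to obtain the list $S$ of large ordinates of the original periodogram (section \ref{sec:freq}).
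\item[4] Evaluate the Hann-windowed periodogram near $S$ only. Lower a threshold geometrically. At each pass, admit the residual peaks above it and refit all sinusoids using \eqref{eq:refit}.
\end{description}
\end{algorithm}

Section \ref{sec:overview} explains the effect of differencing on the spectrum. Section \ref{sec:freq} analyzes the search and section \ref{sec:coef} the refitting. The lower bound and the main theorem are in section \ref{sec:lower}, and section \ref{sec:discuss} lists what remains open. Proofs are in Appendix \ref{app}.

\textbf{Contributions to literature.} Our results join three lines of work. The first is periodogram estimation for point processes \cite{vj,shao,cln}, whose cost is at least of order $M$. At a gap of $4/T$, the procedure of \cite{cln} requires a dynamic range below 14.5 and locates the frequencies to within $2/T$. Its coefficient estimates are shown to be consistent when the gap is of larger order than $1/T$, and section 6 of that paper asks whether order $1/T$ suffices. Proposition \ref{prop:est} shows that it does. For equispaced samples, recovery at gaps of this order is already known for subspace methods \cite{moitra,fll}. Our refitting step combines the cyclic refitting of Li and Stoica \cite{relax} with Grandke's interpolation formula \cite{grandke}.

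The second line concerns fast search. Time differencing \cite{atwood} and hierarchical search \cite{mbr} trade sensitivity for cost, and lattice sieving has been applied heuristically to narrow pulses \cite{gazith}. These works do not give lower bounds against general algorithms. Sparse Fourier transforms \cite{hikp} choose where to sample the signal, which cannot be done with arrivals data. Our search adapts the parity learning algorithm of Blum, Kalai and Wasserman \cite{bkw}, whose one-dimensional counterpart is Bleichenbacher's method (see \cite{demulder}). It also borrows resampling from Lyubashevsky \cite{lyu} and list decoding from Goldreich and Levin \cite{gl}. For parities, several large coefficients were treated by Feldman et al.\ \cite{fgkp}. Here the analysis covers an unknown number of off-grid frequencies and a limited supply of arrivals.

The third line is lattice-based hardness. The gap between information and computation for a hidden cosine appears in Ettinger and H\o yer \cite{eh}. Regev \cite{regev04} proved that certain densities with exponentially many periods are hard to tell from uniform; see \cite{clwe} for a multivariate version. The results closest to ours are the reductions to noisy linear equations over a large cyclic group \cite{blprs,ginx} and to average-case $k$-SUM \cite{bsv}. Our classical reduction follows the overlattice method of \cite{ginx}. These reductions encode a $d$-dimensional lattice in a group of order $d^{\Omega(d)}$ or more, which is too large to give \eqref{eq:limit} for weak cycles. We remove this loss by running Regev's quantum step \cite{regev09} along a random tower of sublattices. When the amplitude is exponentially small in $d$, a group of order $2^{O(d)}$ then suffices. To our knowledge, \eqref{eq:limit} is the first matching pair of computational bounds for wideband frequency estimation.

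\section{Overview of the estimation approach}\label{sec:overview}

Write $\ee(x)=e^{2\pi ix}$, $u_j=t_j/T$, $x_k=T\nu_k$ and $b_k=c_ke^{i\pi x_k}/\bar\Lambda$. Given $N$, the unordered $u_j$ are independent with density $f(u)=\sum_kb_k\ee\{x_k(u-1/2)\}$ on $[0,1]$. Expectations of statistics of the data are conditional on $N$. As in \cite{cln} we use the Hann window, for which
\begin{equation}\label{eq:G}
G(x)=\frac2N\sum_j\sin^2(\pi u_j)\,\ee\{-x(u_j-1/2)\}=\sum_kb_kW(x-x_k)+Z(x).
\end{equation}
Here $W(x)=\sin(\pi x)/\{\pi x(1-x^2)\}$ and $\E Z(x)=0$. One value of $G$ costs $O(N)$ operations, so the difficulty is in knowing where to evaluate it.

For a law $\mu'$ on a cyclic group $\Z_{P'}$, let $\hat\mu'(m)=\sum_y\mu'(y)\ee(-my/P')$. Suppose $K$ divides $P'$. Draw $X$ from $\mu'$, then draw $X'$ from $\mu'$ conditioned on $X'\equiv X\pmod K$, and put $Y=(X-X')/K\in\Z_{P'/K}$. Conditional independence and Jensen's inequality give
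\begin{equation}\label{eq:diff}
\E\,\ee\Big(-\frac{mY}{P'/K}\Big)=\E\,\Big|\E\Big\{\ee\Big(-\frac{mX}{P'}\Big)\,\Big|\,X\bmod K\Big\}\Big|^2\ge|\hat\mu'(m)|^2.
\end{equation}
Differencing thus folds the spectrum into a band $K$ times narrower, and at worst it squares each amplitude. Frequencies that are folded together cannot cancel.

In polynomial time we can take $K=n^{O(1)}$, and we can repeat the operation as long as $a^{2^J}\ge n^{-O(1)}$. This allows about $\log_2(1/\alpha)$ rounds, which explains \eqref{eq:limit}. It remains to show that few false peaks survive when the spectrum is unfolded, and to remove leakage from the true ones.

Throughout, $C$ denotes an absolute constant whose value may change. The estimator's cost is counted in arithmetic operations on numbers with $O(\log M)$ bits, and $\tilde O$ hides powers of $\log M$.

\section{Frequency recovery}\label{sec:freq}

The following conditions are in force in this section and the next.
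\begin{description}
\item[A1] $|\nu_k-\nu_{k'}|\ge4/T$ whenever $k\ne k'$.
\item[A2] $\min_k|c_k|\ge a\bar\Lambda$, where $1200(\log M/n)^{1/2}\le a\le1/4$.
\end{description}
The value of $a$ is an input to the procedure. A1 is the gap condition of \cite{cln}. A2 compares the amplitudes with the noise floor only, and it is necessary up to the constant. To see this, consider the rates
\begin{equation}\label{eq:family}
\lambda_m(t)=\bar\Lambda\{1+2a\cos(2\pi mt/T)\},\qquad m=1,\ldots,M.
\end{equation}
By orthogonality of the cosines, their uniform mixture has $\chi^2$ divergence $(e^{2na^2}-1)/M$ from the constant rate $\bar\Lambda$. This tends to zero if $na^2\le\frac13\log M$.

Let $P$ be the least power of two with $P\ge200M/a$, and let $\mu$ be the empirical law of the rounded times $\lfloor Pu_j\rfloor\in\Z_P$. Put $\sigma=8(\log M/N)^{1/2}$.

\begin{lem}\label{lem:noise}
With probability $1-O(1/n)$ we have $n/2\le N\le2n$, $\sigma\le a/100$, and
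\[
\max_{x\in\frac18\Z,\ |x|\le M+2}|Z(x)|\le\sigma,\qquad\max_{m\in\Z_P}|\hat\mu(m)-\E\hat\mu(m)|\le\sigma/2.
\]
\end{lem}

Set $\theta=a/4$ and define
\[
S=\{m\in\Z\cap(-P/2,P/2]:|\hat\mu(m)|\ge\theta\},\qquad E_\kappa=\sum_{m\in\Z_P}|\hat\mu(m)|^{2\kappa}.
\]
Leakage may cancel the peak of a weak frequency, but only if a stronger frequency lies nearby. It is therefore enough to search around $S$.

\begin{lem}\label{lem:list}
We have $\max_k|b_k|\le3$. On the event of Lemma \ref{lem:noise}, each $x_k$ is within $3/a+1$ of $S$, and for every integer $\kappa\ge1$,
\[
|S|\le192(p+1)/a^2,\qquad E_\kappa\le12(p+1)+P\sigma^{2\kappa}.
\]
\end{lem}

We now specify steps 1--3 of Algorithm \ref{alg:proc}. Fix positive integers $\kappa,J=O(\log P)$ and a power of two $K$ with $K^J\le P$. Put
\[
P_j=P/K^j,\quad\theta_0=\theta^\kappa/2,\quad\theta_j=\theta_{j-1}^2/2,\quad s=\lceil C(K+\theta_J^{-2})\log P\rceil.
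\]
To \emph{dilute} a point of $\Z_{P_j}$ is to replace it, with probability $1/2$, by a uniform point of $\Z_{P_j}$. Dilution ensures that no residue class is rare.

Level 0 consists of $6^Js$ independent diluted sums of $\kappa$ draws from $\mu$. Level $j$ is built from level $j-1$ as follows. Match each point $X$ in the first sixth of level $j-1$ with the first unused point $X'\equiv X\pmod K$ among the remaining five sixths. Then record $(X-X')/K$ after dilution. The procedure aborts if a match is unavailable.

For $j\ge1$, let $\check\mu_j(m)$ be the Fourier coefficient of the empirical law of the first $s$ points at level $j$. Compute in turn
\begin{align*}
S_J&=\{m\in\Z_{P_J}:|\check\mu_J(m)|\ge\theta_J/2\},\\
S_j&=\{m\in\Z_{P_j}:m\bmod P_{j+1}\in S_{j+1},\ |\check\mu_j(m)|\ge\theta_j/2\},\qquad J>j\ge1,\\
S_0&=\{m\in\Z_P:m\bmod P_1\in S_1,\ |\hat\mu(m)|\ge\theta\}.
\end{align*}

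\begin{prop}\label{prop:sieve}
For any data, with probability at least $1-1/P$ over the resampling, $S_0=S$ and the cost of computing it is
\begin{equation}\label{eq:cost}
\tilde O\Big\{6^Js+P_J+\frac{(J-1)E_\kappa s}{\theta_J}+\frac{E_\kappa(N+K)}{\theta_1}\Big\}.
\end{equation}
\end{prop}

Our default tuning is as follows. Let $L=\log_2(1/\alpha)$, which is at least 1 under A2. Take $J=\lfloor L-2\log_2L\rfloor$ if $L\ge8$ and $J=1$ otherwise. Let $\kappa$ be the least integer with $P\sigma^{2\kappa}\le1$, and $K$ the largest power of two not exceeding $P^{1/(J+1)}$. Computing $L$ from $N$ instead of $n$ changes it by $o(1)$ and does not affect the results.

\section{Amplitude and phase estimation}\label{sec:coef}

Let $\mathcal G$ consist of the multiples of $1/8$ in $[-M-1,M+1]$ that are within $3/a+2$ of $S$. Step 4 maintains a set of \emph{anchors} $z\in\mathcal G$, initially empty. Each anchor carries estimates $(\hat b_z,\hat x_z)$. There is one pass for each level $\eta=3(0.96)^i\ge N^{-1/2}$, $i=0,1,\ldots$. A pass first forms the residual
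\[
R(x)=G(x)-\sum_z\hat b_zW(x-\hat x_z)
\]
and then performs two operations.

\emph{Admission}, performed only if $\eta\ge a$. While some $z\in\mathcal G$ has $|R(z)|>0.9\eta$ and is at least $5/2$ away from every anchor, make it an anchor with $(\hat b_z,\hat x_z)=(0,z)$.

\emph{Refitting.} For all anchors simultaneously, compute
\[
y_\pm=R(z\pm\tfrac12)+\hat b_zW(z\pm\tfrac12-\hat x_z).
\]
Let $\hat\omega$ be the point of $[-\frac12,\frac12]$ closest to $\frac32(y_+-y_-)/(y_++y_-)$, and update
\begin{equation}\label{eq:refit}
\hat x_z=z+\hat\omega,\qquad\hat b_z=\frac{y_++y_-}{W(\frac12-\hat\omega)+W(\frac12+\hat\omega)}.
\end{equation}
This is exact for a single noiseless sinusoid. After the last pass, each anchor yields the estimates $\hat\nu=\hat x_z/T$ and $\hat c=(N/T)\hat b_ze^{-i\pi\hat x_z}$.

\begin{prop}\label{prop:est}
Assume A1 and A2, and let $0<\delta<1$. With probability at least $1-\delta-C/n$, Algorithm \ref{alg:proc} returns exactly $p+1$ sinusoids, which can be labelled so that
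\begin{equation}\label{eq:accuracy}
\max_k\big\{|\hat c_k-c_k|+T|c_k||\hat\nu_k-\nu_k|\big\}\le C\Big(\frac{\bar\Lambda}{T}\log\frac{p+2}{\delta}\Big)^{1/2}.
\end{equation}
If $\log M\le n^{1/2}$, then on the same event its cost is at most $(p+1)^2n^{O(1)}M^{O(1/L)}$. As $\alpha\to0$ this bound improves to
\begin{equation}\label{eq:time}
(p+1)^2\big(n+M^{1/\log_2(1/\alpha)}\big)^{1+o(1)}.
\end{equation}
\end{prop}

\begin{rem*}
For any fixed $\alpha<1/2$, a power of $M$ can be saved in wide bands. Let $\gamma=\min(3,\log\sigma/\log\theta)>1$ and $Y=P^{1/(3+\gamma)}$. Take $J=1$, $K\asymp Y^{\gamma-1}$, and the least $\kappa$ with $\theta^{-\kappa}\ge Y$. Then $1/\theta_1\le8Y^2/\theta^2$, and Lemma \ref{lem:list} gives $E_\kappa\le13(p+1)Y^{3-\gamma}$. Hence \eqref{eq:cost} is at most $(p+1)n^{O(1)}M^{4/(3+\gamma)}$. If $\log M=n^{o(1)}$, then $\gamma\to\min\{3,1/(2\alpha)\}$.
\end{rem*}

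\section{The limit of efficient recovery}\label{sec:lower}

The lower bound applies to a simpler problem than estimation. A \emph{test} knows $n$, $M$ and $a$, may read as many binary digits of the $t_j/T$ as its running time allows, and must say whether a cycle is present. Let $g_0$ be the probability that it reports a cycle under the constant rate $\bar\Lambda$. Let $g_1$ be the same probability under \eqref{eq:family} with $m$ uniform. We call the test \emph{useful} if $g_1-g_0\ge1/3$.

For a lattice $\LL\subset\mathbb R^d$, let $\ell(\LL)$ be the length of its shortest nonzero vector. The gap shortest vector problem GapSVP, with factor $12d$, is to distinguish $\ell(\LL)\le1$ from $\ell(\LL)>12d$. As is customary, $\LL$ is given by a rational basis whose bit length is polynomial in $d$. We use two worst-case assumptions.
\begin{description}
\item[H1] For some $c>0$, no randomized algorithm solves GapSVP in time $O(2^{cd})$.
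\item[H2] The same holds for quantum algorithms.
\end{description}
To our knowledge, the best algorithms of either kind take time $2^{\Theta(d)}$ for every polynomial factor. See \cite{abb} for a discussion and \cite{hhan} for recent progress on the exponent.

Write $\LL^*$ for the dual lattice. Let $D_{\KK,r}$ be the law on a lattice $\KK$ with weights proportional to $\exp(-\pi|v|^2/r^2)$. The next lemma uses a test to extract about $\log M$ bits of information on the lattice point nearest to a given target. It does so by simulating arrivals whose frequency encodes these bits.

\begin{lem}\label{lem:decode}
Suppose a useful test is available, with $n$ and $d$ large and $n\le2^d$. Let $Q\in[10^6n^2M,\,2\cdot10^6n^2M]$ be an integer not divisible by 3. Let $z$ have order $Q$ modulo $\LL^*$, put $\KK=\LL^*+\Z z$, and define $\varphi(y)=Q\langle z,y\rangle\bmod Q$ on $\LL$. Suppose $x=y+\xi$, where $y\in\LL$ and
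\begin{equation}\label{eq:cond}
r\,\ell(\LL)\ge2\sqrt d,\qquad|\xi|\le\ell(\LL)/2,\qquad\exp(-\pi r^2|\xi|^2)\ge2a.
\end{equation}
Then $\varphi(y)$ can be computed from $x$ with error probability at most $\delta$. The number of independent draws from $D_{\KK,r}$, the number of calls to the test, and the remaining work are polynomial in $n$, $\log M$, $\log(1/\delta)$ and the input length.
\end{lem}

The map $\varphi$ is onto $\Z_Q$ and its kernel is $\KK^*$. Knowing $\varphi(y)$ therefore moves the decoding problem from $\LL$ to a sublattice of index $Q$, where it is easier.

From now on $n$ runs through the integers. The integers $M(n)\ge n$ and rationals $a(n)\le1/4$ are assumed to be computable in time polynomial in $n$, with $\log M\le n$.

\begin{prop}\label{prop:lower}
Suppose a randomized test is useful for all large $n$ and runs in time $\tau(n)\ge n$, where $\tau(n+1)\le\tau(n)^2$ for large $n$.
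\begin{itemize}
\item[i)] If $\log\tau=o(\log M/\log\log M)$, then H1 is false.
\item[ii)] If $\displaystyle\log\tau=o\Big(\frac{\log M}{\log\{e+\log M/\log(1/a)\}}\Big)$, then H2 is false.
\end{itemize}
\end{prop}

Propositions \ref{prop:est} and \ref{prop:lower} meet at \eqref{eq:limit} for every amplitude above the noise floor.

\begin{thm}\label{thm:main}
Let $1200(\log M/n)^{1/2}\le a=n^{-\alpha}\le1/4$, and put
\[
\Phi=\frac{\log M}{\log n\cdot\log(1/\alpha)}.
\]
\begin{itemize}
\item[i)] If $\Phi$ is bounded, then every rate satisfying A1 and A2 can be recovered, with the guarantee \eqref{eq:accuracy}, in time polynomial in $n$ and $p$.
\item[ii)] If $\Phi\to\infty$ and H2 holds, then no polynomial time test is useful for all large $n$. In particular, no polynomial time estimator finds $p$ with probability tending to one uniformly under A1 and A2.
\item[iii)] If $\log(1/a)\le(\log n)^{1-\epsilon}$ for some fixed $\epsilon>0$, then H1 suffices in ii).
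\end{itemize}
\end{thm}

\begin{rem*}
Knowing $p$ does not help. An estimator that locates the frequency in \eqref{eq:family} to within $1/T$ gives a test: check whether $|\hat\mu(m)|\ge a/2$ at an integer $m\in[1,M]$ within 1 of $T\hat\nu$. By Lemma \ref{lem:noise} this rarely happens under the constant rate.
\end{rem*}

\begin{rem*}
The two propositions also match beyond polynomial time. If $\Phi\to\infty$ and $\log M\le\alpha^{-C}\log n$, then for fixed $p$ the logarithm of the running time can be made $O\{\log M/\log(1/\alpha)\}$. Under H2 it cannot be of smaller order. For fixed amplitudes and such bands, the optimal cost is thus $M^{\Theta(1/\log\log M)}$, and here H1 suffices.
\end{rem*}

\section{Discussion}\label{sec:discuss}

Continuous observation removes the Nyquist limit, and \eqref{eq:limit} is the computational limit that takes its place. Below it, an efficient estimator attains parametric accuracy at a gap of $4/T$. Above it, efficient methods cannot even detect a cycle that the periodogram would find easily.

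The lower bounds are conditional on H1 or H2, and they determine the exponent of the running time only up to a constant. For bands wider than those in the last remark, the two exponents can differ by an unbounded factor, which is $O(\log\log M)$ when $\log M\le n^{1/2}$. We do not know whether H1 suffices for weak cycles, or whether the periodogram's cost $M^{1+o(1)}$ is optimal at the noise floor itself. Our numerical constants were chosen to simplify the proofs, and the procedure has not been tested on data.

\appendix
\section{Proofs}\label{app}

\subsection*{Proof of Lemma \ref{lem:noise}}
\begin{proof}
Chebyshev's inequality gives the bounds on $N$, and A2 then gives $\sigma\le a/100$. Given $N$, both $G(x)$ and $2\hat\mu(m)$ are averages of independent variables of modulus at most 2. Apply Hoeffding's inequality to the real and imaginary parts. The probability that such an average deviates from its mean by more than $t$ is at most
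\begin{equation}\label{eq:hoeff}
4\exp(-Nt^2/16).
\end{equation}
At $t=\sigma$ this is $4M^{-4}$. Since $P\le400M/a\le M^2$, the union bound involves fewer than $2M^2$ events.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:list}}
We first record some properties of the Hann kernel. The product formula $W(x)=\prod_{j\ge2}(1-x^2/j^2)$ shows that $W$ decreases from 1 to 0 on $[0,2]$. Moreover
\begin{equation}\label{eq:values}
W(1/16)>0.997,\qquad0.848<W(1/2)<0.849,\qquad W(1)=1/2.
\end{equation}
For $y>1$ we have $W(y)=-\psi(y)\sin\pi y$, where $\psi(y)=1/\{\pi y(y^2-1)\}$. If $y\ge7/4$ then $|\psi'|\le2.27\psi$. Since $\pi^2+2.27^2<16$,
\begin{equation}\label{eq:envelope}
|W(y)|\le\psi(y),\qquad|W'(y)|\le4\psi(y)\qquad(y\ge7/4).
\end{equation}
Summing four terms and bounding the rest by an integral gives
\begin{equation}\label{eq:sums}
\begin{gathered}
2\sum_{l\ge0}\psi(\tfrac74+4l)<0.19,\qquad2\sum_{l\ge0}\psi(\tfrac{11}4+4l)<0.04,\\
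2\sum_{l\ge1}(1+4l)\psi(4l-\tfrac12)<0.12.
\end{gathered}
\end{equation}

\begin{proof}[Proof of lemma]
If $|b_k|$ is maximal, then A1 and \eqref{eq:sums} give $0.96|b_k|\le|\E G(x_k)|\le2$. Hence $\max_k|b_k|\le3$.

Fix $k$, and let $j$ maximize $|b_j|/(1+|x_j-x_k|)$. Comparing with $k$ itself gives $|b_j|\ge a$ and $1+|x_j-x_k|\le3/a$. The triangle inequality gives $|b_i|\le|b_j|(1+|x_i-x_j|)$ for all $i$. At the integer $m$ nearest to $x_j$, \eqref{eq:values} and the last sum in \eqref{eq:sums} therefore yield
\[
|G(m)|\ge(0.848-0.12)|b_j|-\sigma\ge0.7a.
\]
Let $F(m)=N^{-1}\sum_l\ee(-mu_l)$. Then
\[
G(m)=(-1)^m\{F(m)-\tfrac12F(m-1)-\tfrac12F(m+1)\},
\]
so $|F(m')|\ge0.35a$ for some integer $m'$ with $|m'-m|\le1$. Rounding the times changes $F(m')$ by at most $2\pi(M+2)/P\le a/10$. Thus $m'\in S$, and $|m'-x_k|\le3/a+1$.

By Parseval's identity, $\sum_m|\E\hat\mu(m)|^2\le\sup f\le3(p+1)$. Whenever $|\hat\mu(m)|>\sigma$ we have $|\hat\mu(m)|\le2|\E\hat\mu(m)|$. The sum of $|\hat\mu(m)|^2$ over such $m$ is therefore at most $12(p+1)$. This bounds $|S|$. Since $|\hat\mu|\le1$ and each other $m$ contributes at most $\sigma^{2\kappa}$, it also bounds $E_\kappa$.
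\end{proof}

\subsection*{Proof of Proposition \ref{prop:sieve}}
\begin{proof}
Let $\mu_0$ be the law of a level 0 point. Let $\mu_j$ be the law obtained from $\mu_{j-1}$ by the operation in \eqref{eq:diff} followed by dilution. Under $\mu_{j-1}$, each residue class $h$ modulo $K$ has probability $w_h\ge1/(2K)$.

Suppose level $j-1$ is an independent sample of size $6s'$ from $\mu_{j-1}$, where $s'\ge s$. For the analysis, extend it to an infinite sample so that a match always exists. After the first $s'$ points, the subsequences falling in the different residue classes are independent samples from the conditional laws. Hence level $j$ is an independent sample from $\mu_j$. The extension is needed only if, for some $h$, more than $2s'w_h$ of the first $s'$ points or fewer than $2s'w_h$ of the next $5s'$ lie in class $h$. By Chernoff's bound this has probability at most $2Ke^{-s/(6K)}$.

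Now apply Hoeffding's inequality and a union bound. If the constant in $s$ is large enough, then with probability at least $1-1/P$ the procedure does not abort and
\[
|\check\mu_j(m)-\hat\mu_j(m)|\le\theta_J/4\qquad\text{for all }1\le j\le J,\ m\in\Z_{P_j}.
\]
We work on this event. If $m\in S$ then $|\hat\mu_0(m)|\ge\theta_0$, and \eqref{eq:diff} gives $\hat\mu_j(m)\ge\theta_j$ for $j\ge1$. Thus $m$ survives at every level, and $S_0=S$.

To bound the lists, note that $0\le\hat\mu_j\le1$ for $j\ge1$ by \eqref{eq:diff}. A matched pair at level $j-1$ satisfies
\[
\mathbb P(X=X')=\sum_y\frac{\mu_{j-1}(y)^2}{w_{y\bmod K}}\le\frac{2K}{P_{j-1}}\sum_m|\hat\mu_{j-1}(m)|^2.
\]
Consequently
\[
\sum_m\hat\mu_j(m)=P_j\mu_j(0)\le\tfrac12+\sum_m|\hat\mu_{j-1}(m)|^2.
\]
Since $\sum_m|\hat\mu_0(m)|^2\le E_\kappa$, induction gives $\sum_m\hat\mu_j(m)\le J+E_\kappa$. Every member of $S_j$ has $\hat\mu_j(m)\ge\theta_j/4$, so $|S_j|\le4(J+E_\kappa)/\theta_j$.

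Building the levels costs $\tilde O(6^Js)$, and one FFT finds $S_J$ at cost $\tilde O(s+P_J)$. For $m\in S_{j+1}$, the identity
\[
\ee\{-(m+lP_{j+1})y/P_j\}=\ee(-my/P_j)\,\ee(-ly/K)
\]
lets us evaluate all $K$ lifts of $m$ by binning the points modulo $K$ and applying one FFT. This costs $\tilde O(s)$ if $j\ge1$ and $\tilde O(N+K)$ if $j=0$. Adding up gives \eqref{eq:cost}.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:est}}
We begin with the stability of \eqref{eq:refit}. Suppose $y_\pm=bW(\frac12\mp\omega)+\varepsilon_\pm$, where $|\omega|\le\frac12$ and $|\varepsilon_\pm|\le\varepsilon\le|b|/17$. We claim that
\begin{equation}\label{eq:stable}
|\hat\omega-\omega|\le2.2\varepsilon/|b|<1/4,\qquad|\hat b-b|\le2.5\varepsilon.
\end{equation}
The function
\[
V(\omega)=W(\tfrac12-\omega)+W(\tfrac12+\omega)=\int_{-1/2}^{1/2}4\cos^3(\pi v)\cos(2\pi\omega v)\,dv
\]
is even and concave on $[-\frac12,\frac12]$. On this interval, therefore, $V\ge V(\frac12)=\frac32$ and $|V'|\le|V'(\frac12)|=\frac34$. The formula for $W$ gives $(\frac32-\omega)W(\frac12-\omega)=(\frac32+\omega)W(\frac12+\omega)$, so
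\[
\Big|\frac32\cdot\frac{y_+-y_-}{y_++y_-}-\omega\Big|=\frac{|(\frac32-\omega)\varepsilon_+-(\frac32+\omega)\varepsilon_-|}{|y_++y_-|}\le\frac{3\varepsilon}{1.5|b|-2\varepsilon}\le\frac{2.2\varepsilon}{|b|}.
\]
Projecting onto $[-\frac12,\frac12]$ does not increase this error. Finally,
\[
|\hat b-b|\le(2\varepsilon+0.75\times2.2\varepsilon)/1.5\le2.5\varepsilon.
\]

\begin{proof}[Proof of proposition]
Work on the events of Lemma \ref{lem:noise} and Proposition \ref{prop:sieve}. Let $\sigma'\le\sigma$ be the maximum of $|Z|$ over the multiples of $1/8$ within distance 1 of some $x_k$. Put $\bar\eta=\max(\eta,100\sigma')$, which equals $\eta$ when $\eta\ge a$. Define
\[
R_k(x)=b_kW(x-x_k)-\hat b_kW(x-\hat x_k),
\]
where the estimates are those of the anchor of $x_k$, and $\hat b_k=0$ if it has none. We show by induction that the following hold at the start of each pass.
\begin{itemize}
\item[(a)] The anchors are within $1/2$ of distinct frequencies, and these have $|b_k|\ge0.85\bar\eta$.
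\item[(b)] Every unanchored frequency has $|b_k|\le\eta$.
\item[(c)] $|R_k(x)|\le\bar\eta\,\psi(|x-x_k|-\frac14)$ for all $k$ whenever $|x-x_k|\ge2$.
\end{itemize}
They hold at $\eta=3$ by Lemma \ref{lem:list}. Note that $R=\sum_kR_k+Z$. By (c), A1 and \eqref{eq:sums}, the frequencies at distance at least 2 from $x$ contribute at most $0.19\bar\eta$ to $|R(x)|$. Those at distance at least 3 contribute at most $0.04\bar\eta$.

\emph{Admission.} Here $\eta\ge a\ge100\sigma$. An eligible point $z$ is at least 2 away from every anchored frequency. If it is more than 1 away from every frequency, then
\[
|R(z)|\le(0.5+0.19+0.01)\eta<0.9\eta.
\]
If its distance to the nearest frequency is in $(\frac12,1]$, then
\[
|R(z)|\le(0.849+0.04+0.01)\eta<0.9\eta.
\]
So an admitted point is within $1/2$ of an unanchored $x_k$, and $|b_k|\ge(0.9-0.05)\eta$.

Conversely, suppose $x_k$ is unanchored and $|b_k|>0.96\eta$. The nearest multiple of $1/8$ belongs to $\mathcal G$ by Lemma \ref{lem:list}, and it is more than $5/2$ away from all anchors. At this point $|R|\ge(0.96\times0.997-0.05)\eta>0.9\eta$. Hence admission cannot end before $x_k$ is anchored, and (b) holds at the next level. Once $\eta<a$, property (b) and A2 show that all frequencies are anchored. Property (a) persists because $\bar\eta$ does not increase.

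\emph{Refitting.} If $z$ is the anchor of $x_k$, the points $z\pm\frac12$ are within 1 of $x_k$ and at least 3 away from the other frequencies. So \eqref{eq:stable} applies with $\omega=x_k-z$ and $\varepsilon=0.05\bar\eta$. By \eqref{eq:envelope}, the updated residual satisfies
\[
|R_k(x)|\le(2.5+4\times2.2)\,\varepsilon\,\psi(|x-x_k|-\tfrac14)\le0.57\bar\eta\,\psi(|x-x_k|-\tfrac14)
\]
for $|x-x_k|\ge2$. This gives (c) at the next level for anchored frequencies. For the others, (c) follows from (b). The induction is complete.

\emph{Accuracy.} In the last pass $\eta<N^{-1/2}/0.96$, so \eqref{eq:stable} gives
\[
|\hat b_k-b_k|+|b_k||\hat x_k-x_k|\le C(N^{-1/2}+\sigma').
\]
We may assume $\delta\ge1/n$. The maximum defining $\sigma'$ runs over at most $17(p+1)$ nonrandom points. By \eqref{eq:hoeff} and the Poisson tail bound, outside a further event of probability $\delta$,
\[
\sigma'+|N/n-1|\le C[\log\{(p+2)/\delta\}/n]^{1/2}.
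\]
Substituting into the definitions of $\hat c_k$ and $\hat\nu_k$, and using $|b_k|\le3$, proves \eqref{eq:accuracy}.

\emph{Cost.} Lemma \ref{lem:list} gives $|\mathcal G|\le C(p+1)/a^3$, so step 4 costs $\tilde O\{(p+1)^2n^{1+3\alpha}\}$. If $\log M\le n^{1/2}$ and $n$ is large, then $\sigma\le n^{-1/5}$, and so $\kappa\le6\log M/\log n$. Since $a\le1/4$,
\[
\theta_J=2(\theta^\kappa/4)^{2^J}\ge a^{3\kappa2^J}\ge M^{-18\alpha2^J}.
\]
We also have $E_\kappa\le13(p+1)$, $P_J\le2^JP^{1/(J+1)}$, $P\le400M^{1+\alpha}$ and $2^J\le1/\alpha\le\log n$. Hence \eqref{eq:cost} is
\[
\tilde O\big\{(p+1)M^{54\alpha2^J}\big(n+M^{(1+\alpha)/(J+1)}\big)\big\}.
\]
If $L<8$ this is $(p+1)M^{O(1)}$. If $L\ge8$, then $\alpha2^J\le L^{-2}$ and $J+1\ge L-2\log_2L\ge L/4$. Both cost bounds follow. The logarithmic factors are absorbed because $L\le\log_2\log M$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:decode}}
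\begin{proof}
Take $T=1$, and write $m_*=\varphi(y)$ and $A=\exp(-\pi r^2|\xi|^2)\in[2a,1]$. A draw $v$ from $D_{\KK,r}$ lies in $\LL^*+uz$ for a unique $u\in\Z_Q$. We can compute both $u$ and
\[
\zeta=\ee(\langle x,v\rangle)=\ee(m_*u/Q)\,\ee(\langle\xi,v\rangle).
\]
Poisson summation gives
\[
\sum_{v\in\LL^*+jz}e^{-\pi|v|^2/r^2}\ee(\langle\xi,v\rangle)=r^d\det(\LL)\sum_{w\in\LL}e^{-\pi r^2|w-\xi|^2}\ee(j\langle w,z\rangle).
\]
The term $w=0$ of the last sum is $A$. By packing, at most $(2l+3)^d$ lattice points have $l\le|w|/\ell(\LL)<l+1$. By \eqref{eq:cond}, the terms $w\ne0$ therefore total at most
\[
\sum_{l\ge1}(2l+3)^de^{-\pi d(2l-1)^2}\le4^{-d}
\]
in modulus. The same computation applies with $\xi=0$. Thus, uniformly in $j\in\Z_Q$,
\begin{equation}\label{eq:samples}
\begin{aligned}
Q\,\mathbb P(u=j)&=1+O(4^{-d}),\\
Q\,\E(\zeta1_{u=j})&=A\,\ee(m_*j/Q)+O(4^{-d}).
\end{aligned}
\end{equation}

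\emph{Simulating arrivals.} Fix an integer $h$ and $\vartheta\in[0,1]$, and put $\Delta=1000n$. One trial proceeds as follows. Draw $U$ uniformly from $\{1,\ldots,M\}$, and take a Poisson$(2n)$ number of fresh pairs $(u,\zeta)$. Keep each pair with probability
\[
\tfrac12\big[1+\vartheta\,\mathrm{Re}\{\zeta\,\ee((h+U)u/Q)\}\big].
\]
For each kept pair, place an arrival at $(u+u')/Q\bmod1$, where $u'$ is an independent uniform point of $[0,\Delta]$. Then run the test. Let $g(h,\vartheta)$ be the probability that it reports a cycle.

Put $m=m_*+h+U\bmod Q$. By \eqref{eq:samples}, given $U$ the arrivals form a Poisson process with rate
\[
n\{1+\vartheta A\,\chi_m(t)+O(4^{-d})\},\qquad\chi_m(t)=\frac1\Delta\sum_{Qt-\Delta<j\le Qt}\cos(2\pi mj/Q).
\]
Write $\|\cdot\|$ for the distance to the nearest integer. The Lipschitz bound on the cosine and the geometric sum formula give
\begin{align*}
n|\chi_m(t)-\cos2\pi mt|&\le2\pi nM\Delta/Q<0.01&&\text{if }1\le m\le M,\\
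n|\chi_m(t)|&\le n/\{\Delta\sin(\pi/16)\}<0.01&&\text{if }\|m/Q\|\ge1/16.
\end{align*}
The total variation distance between two Poisson processes is at most the $L^1$ distance between their rates. The term $O(n4^{-d})$ is $o(1)$. So are the errors from truncating the Poisson count at $4n$ and from computing the sampling probabilities to polynomially many bits. Together these contribute less than $0.01$.

\emph{Locating $m_*$.} Let $h$ range over the multiples of $\lfloor M/100\rfloor$ in $[0,Q)$, and $\vartheta$ over the multiples of $1/(100n)$ in $[0,1]$. There are $O(n^3)$ pairs. For one of them, $m_*+h\bmod Q$ lies in $[0,M/100]$ and $n|\vartheta A-2a|\le0.01$. The law of $m$ is then within $0.01$ of uniform on $\{1,\ldots,M\}$, so
\[
g(h,\vartheta)\ge g_1-0.04\ge g_0+0.29.
\]
If instead $\|(m_*+h)/Q\|\ge1/10$, then $\|m/Q\|\ge1/16$ for every $U$, and $g(h,\vartheta)\le g_0+0.02$. Estimate every $g(h,\vartheta)$ to within $0.1$ by repeated trials, and select the pair with the largest estimate. It satisfies $\|(m_*+h)/Q\|<1/10$.

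Replacing $u$ by $3^{-j}u\bmod Q$ replaces $m_*$ by $3^jm_*$ in \eqref{eq:samples}. We thus obtain $3^jm_*/Q$ modulo 1 to within $1/10$ for $0\le j\le\lceil\log_3Q\rceil$. An approximation of $m_*/Q$ to within $3^{-j}/10$ predicts $3^{j+1}m_*/Q$ to within $3/10$. Since $3/10+1/10<1/2$, the next measurement refines it unambiguously to within $3^{-j-1}/10$. The last measurement determines $m_*$. By Hoeffding's inequality, $O\{\log(n\log Q/\delta)\}$ trials for each $(j,h,\vartheta)$ suffice.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:lower}}
We use four published results about lattices.
\begin{itemize}
\item[F1] For fixed $\epsilon>0$ and any lattice of dimension at most $d$, a nonzero vector within a factor $d^{O(1/\epsilon)}$ of the shortest can be found in time $2^{O(\epsilon d)}$, with exponentially small failure probability \cite{schnorr,aks,gn}.
\item[F2] Given a basis of $\KK$ whose vectors have length at most $r\{\pi/\log(2d+4)\}^{1/2}$, one can sample from $D_{\KK,r}$ in polynomial time \cite[Lemma 2.3]{blprs}.
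\item[F3] A lattice point whose distance to a target is within a factor $2^{d/2}$ of the smallest can be found in polynomial time \cite{babai}.
\item[F4] Let $\rho<\ell(\LL)/2$, and suppose an oracle returns the nearest point of $\LL$ to any target within distance $\rho$ of $\LL$. Then a polynomial time quantum algorithm samples from $D_{\LL^*,r}$ with $r=(d/2)^{1/2}/\rho$, up to total variation error $2^{-\Omega(d)}$ \cite[Lemma 3.14]{regev09}.
\end{itemize}

\begin{proof}[Proof of proposition]
\emph{Reduction to decoding.} It is enough to recover $y\in\LL$ from $x=y+\xi$ with probability $1-o(1)$ whenever
\begin{equation}\label{eq:bdd}
|\xi|\le\rho,\qquad\ell(\LL)\ge6\sqrt d\,\rho,
\end{equation}
where $\rho$ is known. The argument is that of \cite{gg,peikert}. Draw a standard normal vector $\xi$, round it to a fine grid containing $\LL$, and let $x$ be its reduction modulo the basis. Run the decoder with $\rho=2\sqrt d$, stopping it at its time bound, and check whether it recovers $\xi$. If $\ell(\LL)>12d$, it does so with probability $1-o(1)$. Suppose instead that $\LL$ has a nonzero vector $v$ with $|v|\le1$. Then $\xi$ and $\xi+v$ have the same reduction, and their laws are within $(2\pi)^{-1/2}<0.4$ in total variation. The decoder cannot return both, so it succeeds with probability at most $0.7$. A constant number of repetitions solves GapSVP.

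\emph{Choice of $n$.} Let $D(n)$ be the quantity inside $o(\cdot)$ in i) or ii), and let $C_1$ be a constant to be chosen. Given $d$, take the least $n$ with $D(n)\ge C_1d$. Then $n\to\infty$ with $d$, and
\[
\log\tau(n)\le2\log\tau(n-1)=o\{D(n-1)\}=o(d).
\]
Since $\log M\le n\le\tau(n)$, we have $n\le2^d$. Each use of Lemma \ref{lem:decode} with $\log(1/\delta)=2^{o(d)}$ takes $2^{o(d)}$ draws and $2^{o(d)}$ time. Note also that $\log M\ge d$.

\emph{Part i).} Fix $\epsilon>0$, and let $\Gamma=d^{O(1/\epsilon)}$ be the factor in F1. Since $\log M\ge C_1d\log d$, we can choose $C_1=C_1(\epsilon)$ so that $M^{1/d}\ge40\Gamma d^2$.

We first build a short basis $v_1,\ldots,v_d$ of $\LL^*$. Having chosen $v_1,\ldots,v_{i-1}$, project $\LL^*$ orthogonally to them, and use F1 to find a short primitive vector of the projection. The projection is dual to a sublattice of $\LL$. Minkowski's theorem, applied to both lattices, shows that the vector found has length at most $\Gamma d/\ell(\LL)$. Lift it to $v_i\in\LL^*$ with Gram--Schmidt coefficients at most $1/2$ in absolute value. Then
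\[
|v_i|\le\Gamma d^{3/2}/\ell(\LL)\le\Gamma d/\rho.
\]

Let $Q$ be a power of two in the range allowed by Lemma \ref{lem:decode}. Write $Q=q_1\cdots q_d$ with powers of two $q_i\ge Q^{1/d}/2$. Put
\[
v_0'=0,\qquad v_i'=(v_i+v_{i-1}')/q_i,
\]
and let $\KK$ be the lattice with basis $v_1',\ldots,v_d'$. It contains $\LL^*$ with index $Q$. Since $v_{i-1}'\equiv q_iv_i'$ modulo $\LL^*$, the quotient is cyclic with generator $z=v_d'$. By induction,
\[
|v_i'|\le\frac{2\max_j|v_j|}{\min_jq_j}\le\frac1{10d\rho}.
\]
Set $r=0.45/\rho$. Then F2 supplies draws from $D_{\KK,r}$. Condition \eqref{eq:cond} follows from \eqref{eq:bdd} and $\exp(-0.45^2\pi)>1/2\ge2a$. Lemma \ref{lem:decode} therefore gives $\varphi(y)$.

Choose $y_0\in\LL$ with $\varphi(y_0)=\varphi(y)$, so that $y-y_0\in\KK^*$. The numbers $\langle v_i',y-y_0\rangle$ are integers within $1/10$ of the known numbers $\langle v_i',x-y_0\rangle$. Rounding recovers them, and hence $y$. The total time is $2^{O(\epsilon d)}$. As $\epsilon$ is arbitrary, H1 is false.

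\emph{Part ii).} Let $q$ be the least positive integer with $\exp\{-\pi d/(2q^2)\}\ge2a$. Since $a\le1/4$,
\[
q\le1+\{\pi d/\log(1/a)\}^{1/2},
\]
and so $q\le2\sqrt d$ for large $d$. Because $d\le\log M$, we also have
\[
\log(10q)\le C\log\{e+\log M/\log(1/a)\}.
\]
We can therefore choose $C_1$ so that $(10q)^d\le M$. Let $Q$ be a prime in the range allowed by Lemma \ref{lem:decode}, found by random sampling.

Put $\LL_0=\LL$. For $0\le i<d$, let $\LL_{i+1}$ be the kernel of a uniformly random nonzero homomorphism $\varphi_i:\LL_i\to\Z_Q$. Define
\[
\rho_i=q^i\rho,\qquad\ell_i=3q\,2^i\rho_i,\qquad r_i=(d/2)^{1/2}/\rho_i.
\]
We claim that $\ell(\LL_i)\ge\ell_i$ for all $i\le d$ with probability at least $1-d2^{-d}$. This holds for $i=0$ by \eqref{eq:bdd}. If it holds for $i$, then by packing $\LL_i$ has at most $(4q+1)^d$ points of length less than $\ell_{i+1}=2q\ell_i$. No nonzero one lies in $Q\LL_i$, because $Q>2q$. Each nonzero one therefore belongs to $\LL_{i+1}$ with probability at most $1/Q$. The claim follows from $(4q+1)^d/Q\le2^{-d}$.

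Each $\varphi_i$ has the form in Lemma \ref{lem:decode}, with $\KK=\LL_{i+1}^*$. Condition \eqref{eq:cond} holds for the lattice $\LL_i$, the width $r_{i+1}$ and all $|\xi|\le\rho_i$, since
\[
r_{i+1}\ell_i\ge3(d/2)^{1/2}>2\sqrt d,\qquad\rho_i<\ell_i/2,\qquad r_{i+1}^2\rho_i^2=d/(2q^2).
\]
We now construct decoders $\mathcal D_i$ for $\LL_i$ with radius $\rho_i$, in the order $i=d,d-1,\ldots,0$. Since $\ell_d>(2^{d/2}+1)\rho_d$, F3 provides $\mathcal D_d$. Given $\mathcal D_{i+1}$, use F4 to generate and store a stock of draws from $D_{\LL_{i+1}^*,r_{i+1}}$, and store a string of random bits as well. On input $x=y+\xi$, the decoder $\mathcal D_i$ computes $\varphi_i(y)$ from this stock by Lemma \ref{lem:decode}. It then subtracts a point $y_0\in\LL_i$ with $\varphi_i(y_0)=\varphi_i(y)$. The result is within $\rho_i\le\rho_{i+1}$ of $\LL_{i+1}$, so one call to $\mathcal D_{i+1}$ finishes the job.

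All targets that arise, including the queries made by F4, have bit length at most some $\beta$ polynomial in $d$ and $\log Q$. Take $\delta=2^{-\beta-d-1}$ in Lemma \ref{lem:decode}. By a union bound, with probability at least $1-2^{-d}$ a stock of exact draws gives the correct answer for all valid targets at once. Each $\mathcal D_i$ is then a deterministic classical algorithm and can serve as the oracle in F4.

Each stock is generated once, and one run of $\mathcal D_i$ applies Lemma \ref{lem:decode} at most $d$ times. The total time is therefore $2^{o(d)}$. The sampling errors from F4 add up to $2^{o(d)}2^{-\Omega(d)}=o(1)$. Hence $\mathcal D_0$ solves \eqref{eq:bdd} with probability $1-o(1)$, and H2 is false.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Put $L'=\log(1/\alpha)$, which lies between $\log2$ and $\log\log n$. If $\Phi$ is bounded, then $\log M\le n^{1/2}$ for large $n$ and $M^{1/L}=n^{O(1)}$. Part i) follows from Proposition \ref{prop:est}.

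If $\Phi\to\infty$, then for large $n$
\[
\frac{\log M}{\log n\cdot\log\{e+\log M/\log(1/a)\}}=\frac{\Phi L'}{\log(e+\Phi L'e^{L'})}\ge\frac{\Phi}{C\log\Phi}\to\infty.
\]
Thus Proposition \ref{prop:lower} ii) excludes every useful polynomial time test. The constant rate and the rates \eqref{eq:family} with $m\ge4$ satisfy A1 and A2, with $p=0$ and $p=2$ respectively. An estimator of $p$ as in the theorem would therefore give a useful test. This proves ii).

Under the condition in iii), $L'\ge\epsilon\log\log n$. Hence $\log M/(\log n\log\log n)\to\infty$, which implies $\log n=o(\log M/\log\log M)$. Proposition \ref{prop:lower} i) now applies.
\end{proof}

\end{document}
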